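# Sparse Gaussian Statistics When the Truncation Set Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference from samples of a $d$-variate Gaussian that are observed only when they fall in a set $S$ of mass at least $\alpha$. The mean, the covariance and the set are all unknown. We assume only that $S$ belongs to a given class of VC dimension $v$.

- **(i)** We convert $O(n/\alpha^4)+\tilde O_\alpha(v\sqrt n/\varepsilon)$ truncated samples into $n$ points whose joint law is within total variation distance $\varepsilon$ of $n$ independent *untruncated* samples. The bound involves neither $d$ nor the condition number. The first term is optimal up to a constant. For fixed $\alpha$ and worst-case classes, the second is optimal up to logarithms.
- **(ii)** We recover the graph of a Gaussian graphical model with degree $\Delta$ and edge strength $\kappa$ from $O(\Delta\log d/(\alpha^4\kappa^2))+\tilde O_\alpha(v/\kappa)$ truncated samples, without eigenvalue or incoherence conditions. A term of order $v/\kappa$ is necessary.

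The conversion never estimates the Gaussian. It rotates the data at random and exchanges points that appear to lie in $S$ for other observations.

## 1 Introduction

Structural assumptions allow inference about a Gaussian from far fewer than the $d^2$ samples needed to learn it. We ask whether this remains true when the data are *truncated*, that is, seen only if they lie in a set $S\subseteq\mathbb R^d$. Two lines of work lead to this question.

- **Sparse models with a known set.** Daskalakis, Gouleakis, Tzamos and Zampetakis [7] learn a general Gaussian from $\tilde O(d^2/\varepsilon^2)$ truncated samples, given a membership oracle for $S$. Bhattacharyya, Desai, Nagarajan and Panageas [1] replace $d^2$ by the number $\mathrm{nz}(\Theta)$ of non-zero entries of the precision matrix $\Theta=\Sigma^{-1}$. They ask for a polynomial time estimator with this guarantee, and for finite sample bounds on recovering the graph, which is the support of $\Theta$.

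- **General models with an unknown set.** The selection rule is often unavailable to the analyst. If it is also unrestricted, estimation is impossible [7]. Kontonis, Tzamos and Zampetakis [12] show that $\tilde O(d^2/\varepsilon^2+v/\varepsilon)$ samples suffice when $S$ lies in a class of VC dimension $v$. Later work gives efficient algorithms for particular classes [13, 16, 25]. These methods learn the whole Gaussian and so pay for all of its parameters.

Combining the two settings meets a circularity. Observed points can show that a candidate set is too small. To see that it is too large, one needs to know where the Gaussian puts its mass. Yet with $o(d^2)$ samples a general Gaussian cannot be learned even when $S$ is given. We get around this by *sampling* from the Gaussian without learning it.

**Statement of the results.** Throughout, $\gamma=\mathcal N(\mu^*,\Sigma^*)$ is an unknown Gaussian on $\mathbb R^d$ and $\mathcal S$ is a known class of VC dimension at most $v$. The set $S\in\mathcal S$ is unknown and satisfies $\gamma(S)\ge\alpha$ for a known $\alpha>0$. Truncated samples are independent draws from the conditional law $\gamma_S$.

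**Theorem 1.1 (Simulation).** *For $n\ge1$ and $\varepsilon\in(0,1/2)$, there is an algorithm that uses*
$$m=O\!\left(\frac n{\alpha^4}\right)+\left(1+\frac{v\sqrt n}{\varepsilon}\right)\mathrm{poly}\!\left(\frac{\log(n/\varepsilon)}{\alpha}\right)$$
*truncated samples and outputs $n$ points whose joint law is within total variation distance $\varepsilon$ of $\gamma^{\otimes n}$.*

Every estimator, test or confidence set for Gaussian data can be run on the output, with a loss of at most $\varepsilon$ in success probability. The running time is nearly linear in $md$ for fixed $\alpha$, apart from calls to an optimization oracle for $\mathcal S$ (Definition 2.1).

The second result concerns the graph. Suppose it has maximum degree $\Delta$, and that $|\Theta^*_{ij}|\ge\kappa\sqrt{\Theta^*_{ii}\Theta^*_{jj}}$ on every edge.

**Theorem 1.2 (Graph recovery).** *The graph can be recovered exactly, with probability at least $99\%$, from*
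$$O\!\left(\frac{\Delta\log d}{\alpha^4\kappa^2}\right)+\left(1+\frac v\kappa\right)\mathrm{poly}\!\left(\frac{\log(2/\kappa)}\alpha\right)$$
*truncated samples.*

For example, let $S$ be cut out by a bounded number of unknown linear inequalities, each in a bounded number of unknown variables. Then $v=O(\log d)$, so $O(\log d)$ samples suffice for fixed $\Delta,\kappa,\alpha$.

**Theorem 1.3 (Lower bounds).** *Let $d\ge3$, $\alpha,\kappa\le1/2$ and $\varepsilon\le1/100$.*

- *(a) The task of Theorem 1.1 needs $\Omega(n/\alpha^4)$ samples, even for a known slab.*
- *(b) For $v\ge4\log_2(3/\varepsilon)$, it needs $\Omega(v\sqrt n/\varepsilon)$ samples for some class of VC dimension at most $v$.*
- *(c) For $v\ge12$, graph recovery needs $\Omega(v/\kappa)$ samples for some such class.*

The case $v=0$, where $S$ is known, already addresses both questions of [1] for graphical models. Theorem 1.2 gives support recovery. For efficient estimation, suppose the spectrum of $\Sigma^*$ lies between two positive constants. The graphical Lasso then has Frobenius error $\varepsilon$ from $O(\mathrm{nz}(\Theta^*)\log d/\varepsilon^2)$ untruncated samples [19, Theorem 1]. Theorem 1.1 transfers this guarantee in polynomial time.

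**Our techniques.** Suppose first that the set is given. We multiply a batch of observations by a random orthogonal matrix, replace rows lying in the set by other truncated samples, and repeat. Both steps preserve independent Gaussian rows. After a rotation, each row is nearly Gaussian conditionally on the preceding ones, and two different Gaussians must differ inside the set. Hence each replacement step contracts relative entropy. Drawing fresh samples in every round would lose a factor $\log n$. We avoid this by reusing the removed rows on later batches.

When the set is unknown, we learn a temporary set for each round, accurate only under the current law of a row. This produces a crude sampler for $\gamma$. We then show that one more rotation turns total variation error $\xi$ into relative entropy of order $\xi^2$. Thus a set with error $\xi$ gives a sampler good enough to learn a set with error about $\xi^2$, and we can iterate. The same squaring explains why Theorem 1.1 has $v\sqrt n$ rather than $vn$.

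**Other related works.** Fotakis, Kalavasis and Tzamos [8] simulate untruncated samples for Boolean product distributions, given a membership oracle and a fatness condition. Canonne et al. [4] test the mean of a truncated Gaussian with identity covariance. Yu, Drton and Shojaie [24] recover graphs by score matching on known domains.

Several of our ingredients come from earlier work. Anti-concentration was applied to truncation in [7]. Lemma 3.2 is a classical counterpart of recent dimension-free tests for bosonic Gaussian states [3, 9, 23], where spectral gap and gradient flow arguments also appear. The telescoping in (3.4) is the idea behind correlation rounding [18]. Choosing a smallest consistent set is standard in learning from positive examples [12, 15], and intersecting such sets follows [14]. Our lower bounds involving $v$ combine the random sets of [7] with Wyner's soft covering argument [22].

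## 2 Preliminaries

**Notation.** The letters $C,c$ denote positive absolute constants. Gaussians are nondegenerate, and samples are stored as rows of matrices. We write $\nu_A$ for the law $\nu$ conditioned on $A$. Running times count real arithmetic operations and random draws. We make the usual measurability assumptions on $\mathcal S$.

**Definition 2.1 (Optimization oracle).** Given two finite lists of points, the oracle returns a member of $\mathcal S$ that contains the first list and as few points as possible of the second. It also answers membership queries for the sets it has returned.

**Divergences.** Let $D$ be relative entropy and let $d_H^2(\nu,\omega)=\int(\sqrt\nu-\sqrt\omega)^2\le D(\nu\|\omega)$. For every event $E$ and every $x\ge0$,
$$|\sqrt{\nu(E)}-\sqrt{\omega(E)}|\le d_H(\nu,\omega),\qquad \nu(E)\le\frac{D(\nu\|\omega)+1}{\log(1/\omega(E))},\tag{2.1}$$
$$\psi(x):=x\log x-x+1\asymp(\sqrt x-1)^2(1+\log_+x).\tag{2.2}$$

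Each random row below has a *reference law*, and a collection of rows has the product reference. We write
$$H(Y|Z)=\mathbb E\,D(\mathrm{Law}(Y|Z)\,\|\,\text{reference}).$$
This quantity obeys the chain rule. It does not decrease under further conditioning, and it does not increase under randomized maps that preserve the reference. If the rows $y_i$ are exchangeable given $Z$, then $H(y_i|Z,y_{<i})$ is therefore nondecreasing in $i$.

**Rotations.** Let $G_k=\{U\in O(k):U\mathbf 1=\mathbf 1\}$, a group containing the permutations. To *rotate* $k$ rows $Y$ is to replace them by $UY$, with $U$ Haar distributed in $G_k$. This preserves $g^{\otimes k}$ for every Gaussian $g$. A row of $U$ has the form
$$u=\mathbf 1/k+\sqrt{1-1/k}\;w,\qquad w\text{ uniform on the unit sphere of }\mathbf 1^\perp.\tag{2.3}$$
We call a $G_k$-invariant law *rotatable*. Deleting rows, or conditioning on them, leaves the other rows rotatable.

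**Known inequalities.**

**Lemma 2.2** ([5, Theorem 8]). *For a Gaussian $g$ and a non-zero polynomial $q$ of degree at most two, $g(|q|\le t\|q\|_{L^2(g)})\le C\sqrt t$.*

**Lemma 2.3** ([6, Theorem 1]). *Let $Y\sim g^{\otimes k}$ with $g$ Gaussian. Let $u_1,\dots,u_j$ be unit vectors with $\langle u_s,\mathbf 1\rangle=1$ and Gram matrix at most $\lambda I$. Then $\mathbb E\prod_s|f(u_s^\top Y)|\le\|f\|_{L^\lambda(g)}^j$.*

**Lemma 2.4** (see [2, Theorem 5.1]). *Let $\hat\nu$ be the empirical law of $C(v\log(2/\theta)+\log(2/\delta))/\theta$ samples from $\nu$. With probability at least $1-\delta$, all sets $E$ in a given class of VC dimension at most $v$ satisfy $|\sqrt{\hat\nu(E)}-\sqrt{\nu(E)}|\le\sqrt\theta$.*

## 3 Simulation for a Given Set

### 3.1 Rounds, Stages and the Pipeline

In this section we can test membership in a set $A$ and sample from $\gamma_A$. We know a number $a\le1/2$ with $\gamma(A)\ge a$. For an integer $L\ge1$, set
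$$T=\lceil C_1a^{-5}\rceil,\quad r=\lceil(C_2L/a)^{15}\rceil^2,\quad N=2rTL,\quad b=\lceil2aN\rceil,$$
$$\Lambda=4NTL^2,\quad H_0=2N\log(1/a),\quad\tau=2^{-L}/(LT).$$
Here $C_1$ is a large constant and $C_2$ is large in terms of $C_1$.

A *batch* has between $N$ and $2N$ rows, each with reference $\gamma$. A *block* has $b$ rows and a *pool* has $8Tb$ rows, each with reference $\gamma_A$.

A **round** acts on a batch $Y$ and a block $X$.

1. Rotate $Y$. Call its first $r$ rows the *pilot*, and let $\hat\beta$ be the fraction of them in $A$. Delete the first $r$ and the last $r$ rows.
2. *Exchange, if $\hat\beta\ge a/2$.* Scan the remaining rows. With probability $a/(2\hat\beta)$, swap each row lying in $A$ with the next unused row of $X$. Stop if $X$ is exhausted.
3. *Top-up, if $\hat\beta<a/2$.* Independently with probability $a^5$, replace each remaining row by a fresh sample from $\gamma_A$.

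A **stage** acts on a batch and a pool. It shuffles the pool, splits the first eighth of it into $T$ blocks, and runs one round with each block.

The **pipeline** fills pools $P_1,\dots,P_{2L-1}$ with samples from $\gamma_A$. For $j=1,\dots,L$, it draws a batch of $2N$ samples from $\gamma_A$ and runs stages with $P_j,P_{j+1},\dots,P_{j+L-1}$, in this order. It outputs the $N$ rows that remain of each batch.

**Theorem 3.1.** *Relative to $\gamma^{\otimes LN}$, the output has density at most $e^\Lambda$ and relative entropy at most $LH_02^{-L}$. The pipeline uses $O(LN/a^4)$ samples in expectation and $\mathrm{poly}(L/a)$ in the worst case.*

### 3.2 Useful Lemmas

The first lemma says that rotatable rows which are nearly independent are nearly Gaussian. It is proved in Appendix A.

**Lemma 3.2.** *Let $\nu$ be a density on $\mathbb R^d$ and $\omega$ a rotatable density on four rows. Some Gaussian $g$ satisfies $d_H^2(\nu,g)\le64\,d_H^2(\nu^{\otimes4},\omega)$.*

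The second says that the error of a nearly Gaussian law is visible inside $A$.

**Lemma 3.3.** *Let $\nu\ll\gamma$, $\nu(A)\ge a/4$ and $\ell=\log(d\nu/d\gamma)$. For every Gaussian $g$ and $M\ge1$,*
$$D(\nu\|\gamma)\le Ca^{-4}D(\nu_A\|\gamma_A)+CMa^{-5}d_H^2(\nu,g)+\mathbb E_\nu[\ell\,1_{\ell>M}].$$

### 3.3 Error Analysis

We allow side information $Z$. Call $(Z,Y,X)$ *bounded* if its law is at most $e^\Lambda$ times the product of some probability law for $Z$ and the reference of $(Y,X)$. The randomness used in a round is independent of $(Z,Y,X)$.

**Lemma 3.4 (One round).** *If $(Z,Y,X)$ is bounded and a round produces $(Y',X')$, then, for an absolute constant $c_0>0$:*

- *(a) $H(Y'|Z)\le(1-c_0a^5)H(Y|Z)+H(X|Y,Z)+\tau$;*
- *(b) $H(Y',X'|Z)\le H(Y,X|Z)+\tau$;*
- *(c) a top-up occurs with probability at most $C(H(Y)+1)/(aN)+\tau$.*

**Lemma 3.5 (One stage).** *Suppose a stage maps a batch and pool $(Y,X)$ to $(Y',X')$, and boundedness holds before each round. Then*
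$$H(Y'|Z)\le\tfrac18H(Y,X|Z)+T\tau,\qquad H(Y',X'|Z)\le H(Y,X|Z)+T\tau.$$

*Proof.* Let $X_1,\dots,X_T$ be the initial contents of the blocks. The batch entering round $t$ is a randomized function of $(Y,X_{<t})$. Iterating Lemma 3.4(a) therefore gives
$$H(Y'|Z)\le(1-c_0a^5)^TH(Y|Z)+\sum_tH(X_t|Y,X_{<t},Z)+T\tau.$$
The first coefficient is at most $1/8$ by the choice of $C_1$. The shuffled pool is exchangeable given $(Y,Z)$, so the sum is at most $\frac18H(X|Y,Z)$. The second claim follows from Lemma 3.4(b), with the rest of the pool included in the side information. ∎

### 3.4 Proof of Theorem 3.1

**Density.** Regard all $L$ batches as drawn at the start. The whole state then has density at most $a^{-2NL}$ relative to its reference.

An exchange preserves the reference. Indeed, given the pilot, the membership pattern and the coins, it permutes independent rows of law $\gamma_A$. A top-up maps $\gamma$ to a law at most $(1+a^4)\gamma$ in each row. So each of the $TL^2$ rounds multiplies the density bound by at most $e^{2N}$. The density never exceeds $e^\Lambda$, and every subcollection of the current state is bounded.

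**Entropy.** Let $O_{<j}$ be the output of the first $j-1$ batches, and let $Y_{j,k}$ be batch $j$ after $k$ stages. Let $R_{j,k}$ be the contents of $P_{j+k},\dots,P_{2L-1}$ just before batch $j$ starts. The first $k$ stages of that batch do not touch these pools. Define
$$\mathsf b_{j,k}=H(Y_{j,k}|R_{j,k},O_{<j}),\qquad\mathsf p_{j,k}=H(R_{j,k}|O_{<j}).$$
We have $\mathsf b_{j,0}\le H_0$. Also $\mathsf p_{1,k}=\mathsf p_{j,L}=0$, since these terms concern unused pools. Lemma 3.5 yields
$$\mathsf b_{j,k+1}\le\tfrac18(\mathsf b_{j,k}+\mathsf p_{j,k})+T\tau\qquad(0\le k<L),$$
$$\mathsf p_{j+1,k-1}\le\mathsf b_{j,k}+\mathsf p_{j,k}+LT\tau\qquad(1\le k\le L).$$
For the first inequality, take $Z=(R_{j,k+1},O_{<j})$. For the second, note that stages $k+1,\dots,L$ turn $(Y_{j,k},R_{j,k})$ into the $j$th output together with $R_{j+1,k-1}$.

Since $LT\tau\le H_02^{-L}/8$, induction on $j$ and then on $k$ gives
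$$\mathsf b_{j,k}\le H_02^{-k},\qquad\mathsf p_{j,k}\le2H_02^{-k}.$$
The output has relative entropy at most $\sum_j\mathsf b_{j,L}\le LH_02^{-L}$.

**Samples.** The initial pools and batches contain $O(LTb+LN)=O(LN/a^4)$ rows. During stage $k+1$ the batch has relative entropy at most $4H_02^{-k}$. By Lemma 3.4(c), each round of that stage is a top-up with probability at most $C2^{-k}a^{-2}+C/(aN)+\tau$. A top-up uses at most $2Na^5$ samples in expectation, so all top-ups together use $O(LN/a^2)$. The worst-case bound is immediate. ∎

### 3.5 Proof of Lemma 3.3

Put $w=d_H^2(\nu,g)$, $q=\log(dg/d\gamma)$ and $D_g=D(g\|\gamma)$. The claim is trivial if $w\ge ca$, because $D(\nu\|\gamma)\le M+\mathbb E_\nu[\ell1_{\ell>M}]$. So assume that $w/a$ is below a small constant.

For $0\le x\le e^M$ and $x'\ge0$, (2.2) implies
$$\psi(x)\le C\psi(x')+CM(\sqrt x-\sqrt{x'})^2.$$
The second term suffices when $|\sqrt x-\sqrt{x'}|\ge|\sqrt x-1|/2$, and the first suffices otherwise. Integrating against $\gamma$ gives
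$$D(\nu\|\gamma)\le CD_g+CMw+\mathbb E_\nu[\ell1_{\ell>M}].\tag{3.1}$$

It remains to bound $D_g$. Let $\beta=\nu(A)$, $\ell_0=\log(\beta/\gamma(A))$ and
$$\sigma^2=\mathbb E_g(q-\ell_0)^2=\mathrm{Var}_g\,q+(D_g-\ell_0)^2.$$
Choose coordinates in which $\gamma$ is standard and $g=\mathcal N(z,\mathrm{diag}(\lambda_i))$. Then
$$\mathrm{Var}_g\,q=\sum_i\left(\tfrac12(\lambda_i-1)^2+\lambda_iz_i^2\right),\qquad D_g=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i+z_i^2).$$
If the variance is at most $1/8$, all $\lambda_i$ lie in $[1/2,3/2]$, and a termwise comparison gives $D_g\le\mathrm{Var}_g\,q$. Hence $\sigma^2\ge\min(1/8,D_g)$. It follows that
$$\beta^4\min(\sigma,\sigma^2)\ge ca^4D_g.\tag{3.2}$$
This is clear if $D_g\le1$. If $D_g>1$ and $\ell_0\le D_g/2$, use $\sigma\ge D_g/2$. In the remaining case, use $\sigma^2\ge1/8$ and $\beta^4\ge a^4e^{2D_g}$.

We may assume $\sigma>0$. By (2.1), $g(A)\ge\beta/2$. By Lemma 2.2, $g(|q-\ell_0|\le t)\le\beta/4$ for $t=c\beta^2\sigma$. Using (2.1) again,
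$$\nu(A\cap\{|q-\ell_0|>t\})\ge\beta/8.$$
Since $w\ge\mathbb E_\nu(1-e^{(q-\ell)/2})^2$, we also have
$$\nu(|\ell-q|\ge t/2)\le Cw/\min(1,t^2).$$
If the right side exceeds $\beta/16$, then $t^2\le Cw/a$, because $w/a$ is small. Otherwise $\nu_A(|\ell-\ell_0|\ge t/2)\ge1/16$, and so
$$D(\nu_A\|\gamma_A)\ge\mathbb E_{\nu_A}\!\left[\ell-\ell_0-1+e^{-(\ell-\ell_0)}\right]\ge c\min(t,t^2).$$
In both cases $\min(t,t^2)\le CD(\nu_A\|\gamma_A)+Cw/a$. The left side is at least $ca^4D_g$ by (3.2). Substituting in (3.1) completes the proof. ∎

### 3.6 Proof of Lemma 3.4

Let $y_1,\dots,y_{N'}$ be the rotated rows and let $I=\{r+1,\dots,N'-r\}$. Define
$$\nu_i=\mathrm{Law}(y_i|Z,y_{<i}),\quad\ell_i=\log\frac{d\nu_i}{d\gamma},\quad D_i=D(\nu_i\|\gamma),\quad h_i=\mathbb ED_i.$$
The $h_i$ are nondecreasing, and their sum is at most $H:=H(Y|Z)$.

**Closeness to a Gaussian.** For $i\in I$, let
$$J_i=D\big(\mathrm{Law}(y_i,\dots,y_{i+3}|Z,y_{<i})\,\big\|\,\nu_i^{\otimes4}\big).$$
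The first of these laws is rotatable, so Lemma 3.2 gives
$$\inf_{g\text{ Gaussian}}d_H^2(\nu_i,g)\le64J_i.\tag{3.3}$$
By the chain rule, $\mathbb EJ_i=\sum_{s=1}^3(h_{i+s}-h_i)$. The sum over $i$ telescopes:
$$\sum_{i\in I}\mathbb EJ_i\le6h_{N'-r+3}\le\frac{6H}{r-2}.\tag{3.4}$$

**Tails of the likelihood ratio.** Take $j=\sqrt r$ independent vectors $u_s\in\mathbb R^r$ distributed as in (2.3). Except with probability $2e^{-r}$, their Gram matrix is at most $\lambda I$ for an absolute constant $\lambda$. This is the standard norm bound for a matrix with independent subgaussian rows [21, Theorem 4.6.1].

Set $M=\lambda(\Lambda+r)/\sqrt r$ and $E=\{\ell_i>M\}$, so that $\gamma(E)\le e^{-M}$. Let $Y^{(i)}$ consist of $y_i,\dots,y_{i+r-1}$, and put $\pi=\mathbb P_u(u^\top Y^{(i)}\in E)$. Rotatability gives $\mathbb P(y_i\in E)=\mathbb E\pi$. Boundedness and Lemma 2.3 give
$$\mathbb E\pi^j\le2e^{-r}+e^{\Lambda-Mj/\lambda}=3e^{-r}.$$
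Thus $\mathbb P(\ell_i(y_i)>M)\le3e^{-\sqrt r}$.

Boundedness also gives $\mathbb P(\ell_i(y_i)>s)\le e^{\Lambda-s}$. So both $\ell_i(y_i)_+$ and $D_i$ have $L^2$ norm at most $\Lambda+2$. By Cauchy–Schwarz, $t_i:=\mathbb E_{\nu_i}[\ell_i1_{\ell_i>M}]$ satisfies
$$\mathbb Et_i\le C\Lambda e^{-\sqrt r/2}.\tag{3.5}$$

**Accuracy of the pilot.** Let $\bar\beta$ be the fraction of all rows in $A$, and $\hat\beta'$ the fraction among the last $r$. By Hoeffding's inequality for sampling without replacement, both $\hat\beta$ and $\hat\beta'$ are within $a/32$ of $\bar\beta$, except with probability $4e^{-ca^2r}$. For $i\in I$ we have $\nu_i(A)=\mathbb E[\hat\beta'|Z,y_{<i}]$. Markov's inequality then gives
$$\mathbb P(|\nu_i(A)-\hat\beta|>a/8)\le Ca^{-1}e^{-ca^2r}.$$

In an exchange with $\bar\beta\le\hat\beta+a/32$, the expected number of requested swaps is at most $17aN/16$. The block is then exhausted with probability at most $e^{-caN}$.

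Call row $i$ *bad* if $|\nu_i(A)-\hat\beta|>a/8$ or the block is exhausted before it is reached. We have shown that $\mathbb P(i\text{ bad})\le Ce^{-c\sqrt r}$.

Outside the Hoeffding failure event, a top-up implies $\bar\beta\le17a/32$. This event has reference probability at most $e^{-caN}$, so (2.1) proves (c).

**Contraction in one row.** In an exchange, let $\tilde y_i=*$ if row $i$ is swapped and $\tilde y_i=y_i$ otherwise. Let $p$ be the current swap probability, which is a function of the pilot and $\tilde y_{<i}$. Give $\tilde y_i$ the conditional reference $(1-p1_A)\gamma+p\gamma(A)\delta_*$. Conditionally on $(Z,y_{<i},\tilde y_{<i})$, its divergence from this reference is exactly
$$D_i-p\,\nu_i(A)\,D((\nu_i)_A\|\gamma_A).$$
If $i$ is not bad, then $p\nu_i(A)\ge3a/8$. By Lemma 3.3 and (3.3), the divergence is at most $(1-ca^5)D_i+CMJ_i+t_i$.

In a top-up, let $\tilde y_i$ be the resulting row, with reference $\gamma$. Its conditional law is $\nu'=(1-p)\nu_i+p\gamma_A$, where $p=a^5$. Convexity gives $D(\nu'\|\gamma)\le D_i+1$. If $i$ is not bad, then $\nu_i(A)\le5a/8$, and hence
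$$(1-p)\nu_i(A)+p\gamma(A)\le\nu'(A)\le\gamma(A).$$
Split $D(\nu'\|\gamma)$ into the divergence of the indicator of $A$ and the weighted conditional divergences on $A$ and $A^c$. Each of the three terms is at most $1-p$ times the corresponding term for $\nu_i$. For the last two this is convexity. For the first, we also use that the binary divergence decreases on $[0,\gamma(A)]$. Thus $D(\nu'\|\gamma)\le(1-a^5)D_i$.

In every case, the conditional divergence of $\tilde y_i$ is at most
$$(1-ca^5)D_i+CMJ_i+t_i+(D_i+1)1_{i\text{ bad}}.$$

**Summing over rows.** Drop the extra conditioning, and apply the chain rule, (3.4), (3.5) and Cauchy–Schwarz. With the sequential reference just defined,
$$H(\tilde Y|Z,\text{pilot})\le(1-ca^5+CM/r)H+CN\Lambda e^{-c\sqrt r}.$$
Here $M/r\le CT^2L^3/\sqrt r$. For large $C_2$, the right side is at most $(1-c_0a^5)H+\tau$.

Filling the stars from $X$ produces $Y'$, and it maps the reference of $(\tilde Y,X)$ to independent rows of law $\gamma$. Since the pilot and $\tilde Y$ are randomized functions of $Y$,
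$$H(Y'|Z)\le H(\tilde Y|Z,\text{pilot})+H(X|Y,Z).$$
This proves (a).

For (b), split the round into the top-up (if any) followed by the exchange (if any), and keep the pilot until the end. Apply the top-up estimates with side information $(Z,X)$. They bound the divergence of row $i$ after the first operation by $D_i+1_{i\text{ bad}}$. So that operation raises the joint relative entropy by at most $\tau$. The second operation preserves the reference, as shown in Section 3.4. ∎

## 4 Simulation for an Unknown Set

### 4.1 The Guarantee in Relative Entropy

We prove a stronger form of Theorem 1.1.

**Theorem 4.1.** *Let $\eta,\delta\in(0,1/2)$ and $L=\lceil C_3\log(2/(\alpha\eta\delta))\rceil$, with $C_3$ a large constant. There is an algorithm with a training phase and a generation phase such that:*

- *(a) training succeeds with probability at least $1-\delta$, and then returns $W\in\mathcal S$ with $\gamma(W\triangle S)\le\eta$;*
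- *(b) given any successful training, the $n$ output rows have relative entropy at most $n\eta^2$ from $\gamma^{\otimes n}$;*
- *(c) with probability at least $1-2\delta$, it uses $O(n/\alpha^4)+(1+v/\eta)\,\mathrm{poly}(L/\alpha)$ samples.*

Part (a) says that a VC class can be learned from positive examples under an unknown Gaussian with $\tilde O_\alpha(v/\eta)$ samples, in any dimension.

Theorem 1.1 follows by taking $\eta=\varepsilon/\sqrt n$ and $\delta=\varepsilon/12$, stopping at the budget in (c), and applying Pinsker's inequality.

### 4.2 A Useful Lemma

**Lemma 4.2 (Rotation squares the error).** *Let $\Gamma$ be a Gaussian in any dimension, and let $B\ge1$ and $\xi\ge e^{-B}$. Suppose $d\omega/d\Gamma=1+f\le e^B$ and $\|f\|_{L^1(\Gamma)}\le\xi$. Rotate $k=\lceil CB^3\rceil$ independent rows of law $\omega$. The result has relative entropy $O(k^3B\xi^2)$ from $\Gamma^{\otimes k}$.*

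*Proof.* Its density $F$ is at most $e^{kB}$, so we may assume $k\xi\le1$. Expanding $\prod_i(1+f(y_i))$ and averaging over $G_k$ gives
$$F=1+k\bar f+R,\qquad\bar f(Y)=\mathbb E_uf(u^\top Y),\qquad\|R\|_1\le(1+\xi)^k-1-k\xi\le k^2\xi^2.$$
Two independent vectors as in (2.3) satisfy $|\langle u,u'\rangle|\le1/B$, except with probability $2e^{-ck/B^2}\le e^{-4B}$. Moreover,
$$\|f\|_{1+1/B}\le(e\xi)^{B/(B+1)}\le e^2\xi.$$
Lemma 2.3 with $j=2$ therefore gives $\|\bar f\|_2^2\le e^4\xi^2+e^{2B}e^{-4B}\le C\xi^2$. Finally,
$$(\sqrt F-1)^2\le\min(|F-1|,|F-1|^2)\le4k^2\bar f^2+2|R|.$$
Integrate and apply (2.2). ∎

### 4.3 Proof of Theorem 4.1

Use the parameters of Section 3 with $a=\alpha/2$. Call a set $W$ *$\xi$-good* if
$$\gamma_S(W)\ge1/2\quad\text{and}\quad\gamma(W\setminus S)\le\xi.$$
*Filtering* through $W$ means rejecting truncated samples that lie outside $W$. It yields exact samples from $\gamma_{W\cap S}$.

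**A good set gives a sampler.** Define $\mathrm{Sample}(W)$ as follows. Run $k$ independent pipelines with the set $W$, feeding them filtered samples. Treat each pipeline's output as one row in $\mathbb R^{LNd}$, and rotate these $k$ rows. Here $k$ is given by Lemma 4.2 with $B=\Lambda+1$.

We claim that there is $P=\mathrm{poly}(L/\alpha)$ such that, if $W$ is $\xi$-good and $2^{-L/2}\le\xi\le1/P$, then
$$D\big(\mathrm{Sample}(W)\,\big\|\,\gamma^{\otimes kLN}\big)\le P\xi^2.\tag{4.1}$$

A pipeline reads at most $Q=\mathrm{poly}(L/\alpha)$ samples, and $\gamma_{W\cap S}\le(1+\xi/a)\gamma_W$. Take $P\ge Q/a$. The law of a run is then at most $e^{Q\xi/a}\le e$ times the law of a run on exact samples from $\gamma_W$. By Theorem 3.1, its output has density at most $e^{\Lambda+1}$. Its $L^1$ distance from $\gamma^{\otimes LN}$ is at most
$$4Q\xi/a+\sqrt{2LH_02^{-L}}\le\mathrm{poly}(L/\alpha)\,\xi.$$
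Lemma 4.2 now proves (4.1).

**The consistent sets.** Put $\zeta=1/(100PNTL)$ and $\theta=\eta\zeta/32$. For large $C_3$ we have $\sqrt{H_02^{-L}}\le\theta$. If $v=0$, skip training and take $W=S$.

Otherwise, training invokes Lemma 2.4 at most $\mathrm{poly}(L/\alpha)$ times, each time on $O(vL/\theta)$ fresh points. The classes involved consist of complements of members of $\mathcal S$, or their differences with a fixed set, and have VC dimension at most $v$. We say that training succeeds if all these invocations do. This has probability at least $1-\delta$, and we assume it from now on.

First draw truncated samples, and let $\mathcal V$ consist of the members of $\mathcal S$ that contain all of them. Then
$$S\in\mathcal V,\qquad\gamma_S(S')\ge1-\theta\quad\text{for every }S'\in\mathcal V.\tag{4.2}$$

**Removing false positives under an arbitrary law.** Given samples from any law $\nu$, we can find a set $W$ with
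$$\gamma_S(W)\ge1/2,\qquad\nu(W\setminus S)\le\zeta.\tag{4.3}$$
Start with $W=\mathbb R^d$. Draw a fresh empirical law $\hat\nu$, and find $S'\in\mathcal V$ maximizing $\hat\nu(W\setminus S')$. Stop if the maximum is at most $\zeta/4$. Otherwise replace $W$ by $W\cap S'$ and repeat.

By Lemma 2.4, each update removes $\nu$-mass at least $\zeta/16$. So there are at most $16/\zeta$ updates, and (4.2) gives $\gamma_S(W)\ge1-16\theta/\zeta\ge1/2$. Since $S\in\mathcal V$, the stopping rule and Lemma 2.4 give the second part of (4.3).

**Finding a first good set.** We construct sets $W_1,\dots,W_{TL+1}$ in order. A *trial* starts from a batch of $2N$ truncated samples. In round $t$ it uses the set $W_t$, with a fresh block and any top-up samples obtained by filtering through $W_t$.

Let $\nu_t$ be the law of one row after $t-1$ rounds and a further rotation. It depends only on $W_1,\dots,W_{t-1}$, and independent trials let us sample from it. Choose $W_t$ to satisfy (4.3) for $\nu=\nu_t$.

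Now fix these sets. Compare a trial with an *ideal trial*, which uses the same samples and coins but tests membership in $W_t\cap S$. The two agree unless some rotated row in some round $t$ falls in $W_t\setminus S$. Over $TL$ rounds this has probability at most $2NTL\zeta$.

Each round of the ideal trial is exactly a round of Section 3 with $A=W_t\cap S$. Indeed, $\gamma(A)\ge a$ and the filtered samples have law $\gamma_A$. The density bound of Section 3.4 still holds, and $H(X|Y)=0$ because the blocks are fresh. By Lemma 3.4(a), the final batch has relative entropy at most $8^{-L}H_0+TL\tau$. Pinsker's inequality gives
$$d_{TV}(\nu_{TL+1},\gamma)\le2NTL\zeta+\theta.$$
Together with (4.3), this shows that $W_{TL+1}$ is $\xi_0$-good for $\xi_0=1/(16P)$.

**Refining the set.** Suppose $W$ is $\xi$-good, where $\theta\le\xi\le\xi_0$. Let $\nu$ be the law of the first point of $\mathrm{Sample}(W)$. By (4.1), $h:=d_H(\nu,\gamma)$ satisfies $h^2\le P\xi^2$.

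Form $\hat\nu$ from independent runs, and choose $W'\in\mathcal V$ minimizing $\hat\nu(W')$. Since $S\in\mathcal V$, we have $\hat\nu(W'\setminus S)\le\hat\nu(S\setminus W')$. By Lemma 2.4, (2.1) and (4.2),
$$\sqrt{\gamma(W'\setminus S)}\le\sqrt{\gamma(S\setminus W')}+2\sqrt\theta+2h\le3\sqrt\theta+2h.$$
Hence $\gamma(W'\setminus S)\le18\theta+8P\xi^2\le18\theta+\xi/2$. The last quantity again lies in $[\theta,\xi_0]$, so the step can be repeated.

After $L$ steps we have a $37\theta$-good set $W\in\mathcal V$. It satisfies $\gamma(W\triangle S)\le38\theta\le\eta$, which proves (a).

**Generating the output.** Run $\mathrm{Sample}(W)$ independently $\lceil n/(kLN)\rceil\le n$ times, and keep $n$ points. Each run contributes relative entropy at most $P(37\theta)^2\le\eta^2$. This proves (b).

Training uses $(v/\eta)\,\mathrm{poly}(L/\alpha)$ samples, not counting those rejected by filters. In generation the pipelines are independent. Each uses at most $Q$ filtered samples, and $O(LN/a^4)$ in expectation, by Theorem 3.1 and the domination used for (4.1). Every filter accepts with probability at least $1/2$. Chernoff bounds for the number of filtered samples and for the number of rejections prove (c). ∎

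The algorithm makes $\mathrm{poly}(L/\alpha)$ optimization calls. Its other work is $\mathrm{poly}(L/\alpha)$ membership tests and vector operations per sample.

## 5 Graph Recovery and Lower Bounds

### 5.1 Proof of Theorem 1.2

The algorithm DICE of Misra, Vuffray and Lokhov [17, Theorem 1] recovers the graph with failure probability at most $\delta'$ from more than $320\kappa^{-2}(\Delta\log d+\log(1/\delta'))$ centered Gaussian samples. We center our samples by taking differences of disjoint pairs.

Choose $\log(1/\delta')=1000\Delta\log d$, so that $n=O(\Delta\log d/\kappa^2)$ untruncated samples suffice. Apply Theorem 4.1 with $\delta=0.002$ and $\eta=c\kappa$, where $c$ is small enough that $n\eta^2\le\Delta\log d$. Given successful training, (2.1) bounds the failure probability of DICE on the output by
$$\frac{\Delta\log d+1}{1000\,\Delta\log d}<0.003.$$
Failure of training or of the sample budget adds at most $3\delta$. ∎

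### 5.2 Proof of Theorem 1.3

**The survival probability.** Take $S=\{|x_1|\le2\alpha\}$. Let $\gamma_0$ be standard, and let $\gamma_1$ differ from it only in having precision $1+n^{-1/2}$ in the first coordinate. Both give $S$ mass at least $\alpha$. Their Hellinger affinity is at most $e^{-1/(36n)}$, so $d_{TV}(\gamma_0^{\otimes n},\gamma_1^{\otimes n})\ge0.027$.

On $S$, the log-likelihood ratio ranges over an interval of length $2\alpha^2/\sqrt n$. By Hoeffding's lemma, the truncated laws have relative entropy at most $\alpha^4/(2n)$. A simulation from $m$ samples therefore requires $0.027\le2\varepsilon+\sqrt{m\alpha^4/(4n)}$. This proves (a).

**The VC dimension.** We use the following construction.

**Lemma 5.1.** *Let $\gamma_0,\gamma_1$ be Gaussians at total variation distance $t\le0.4$. Suppose that under both, the last coordinate is standard normal and independent of the rest. For all $m,v\ge1$ there are lists $\mathcal S_0,\mathcal S_1$ of $2^{v-1}$ sets each, with $\gamma_i(S)\ge1/2$ for $S\in\mathcal S_i$, such that the two mixtures $\mathbb E_{S\in\mathcal S_i}(\gamma_i)_S^{\otimes m}$ are within total variation distance $3e^{tm}2^{-v/2}$.*

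*Proof.* Identify laws with densities. Let $s_i=\min(1,\gamma_{1-i}/\gamma_i)$. The probability density $p=s_i\gamma_i/(1-t)$ does not depend on $i$.

Split the last coordinate into $K$ cells of equal mass, and give each cell an independent uniform threshold in $[0,1]$. Let $S$ contain $x$ when $s_i(x)$ is at least the threshold of its cell. As $K\to\infty$, $\gamma_i(S)\to1-t$ in probability.

Put $R_S=\prod_{j\le m}1_S(x_j)/s_i(x_j)$. The density of $(\gamma_i)_S^{\otimes m}$ relative to $p^{\otimes m}$ is $((1-t)/\gamma_i(S))^mR_S$. Its expected $L^1$ distance from $R_S$ tends to zero.

With probability tending to one, the $x_j$ lie in distinct cells. In that case $\mathbb E_SR_S=1$ and $\mathbb E_SR_S^2=\prod_j1/s_i(x_j)$. The latter has mean $(1-t)^{-m}$ under $p^{\otimes m}$. So the mixture over $2^{v-1}$ independent copies of $S$ has expected total variation distance at most
$$\tfrac12\sqrt{(1-t)^{-m}2^{1-v}}+o(1)$$
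from $p^{\otimes m}$. For large $K$, some choice has all masses at least $1/2$ and distance at most $\sqrt{(1-t)^{-m}2^{1-v}}$. Do this for $i=0,1$, and use $(1-t)^{-1}\le e^{2t}$. ∎

The class $\mathcal S_0\cup\mathcal S_1$ has at most $2^v$ members, so its VC dimension is at most $v$. If $m\le cv/t$, the two mixtures are within distance $3\cdot2^{-v/4}$.

For (b), let $\gamma_0$ be standard, and shift its first coordinate to obtain $\gamma_1$ with $d_{TV}(\gamma_0^{\otimes n},\gamma_1^{\otimes n})=4\varepsilon$. Then $t=O(\varepsilon/\sqrt n)$. A simulation from $m\le cv/t$ samples would give $4\varepsilon\le2\varepsilon+3\cdot2^{-v/4}\le3\varepsilon$, a contradiction.

For (c), let $\gamma_1$ instead have correlation $\kappa$ between its first two coordinates. Its graph has one edge of strength $\kappa$, while that of $\gamma_0$ is empty. Pinsker's inequality gives $t\le\kappa/\sqrt2$. For $m\le cv/\kappa$ the mixtures are within distance $3/8$, so no algorithm finds the graph with probability $99\%$ in both cases. ∎

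## 6 Conclusion

For fixed survival probability, the cost of simulating Gaussian data under unknown truncation depends on the complexity of the set and not on the number of Gaussian parameters. For graph recovery, not knowing the set costs an additive $\tilde O(v/\kappa)$ samples, and $\Omega(v/\kappa)$ samples can be necessary.

Three questions remain. The polynomial multiplying the second term of Theorem 1.1 has large degree, and we do not know the correct dependence on $\alpha$ there. The optimization oracle can be expensive, for instance for dense halfspaces, and it is unclear when our sample bounds can be met in polynomial time. Finally, the reduction covers regression with Gaussian covariates, where $(x,y)$ is jointly Gaussian, but not the fixed designs considered in [1].

## Appendix A. Proof of Lemma 3.2

The lemma is a stable form of Kac's characterization of the Gaussian [11].

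The group $G_k$ acts orthogonally on the real Hilbert space $L^2(\mathbb R^d)^{\otimes k}$. Let $\Pi$ be the projection onto the $G_4$-invariant vectors. For a unit vector $\phi\in L^2(\mathbb R^d)$, put
$$e=(I-\Pi)\phi^{\otimes4},\qquad\mathcal E(\phi)=\|e\|^2.$$
Since $\sqrt\omega$ is invariant, $\mathcal E(\sqrt\nu)\le d_H^2(\nu^{\otimes4},\omega)$. It suffices to find a Gaussian $g$ with $d_H^2(\nu,g)\le64\,\mathcal E(\sqrt\nu)$. As $d_H^2\le2$, we may assume $\mathcal E(\sqrt\nu)\le1/32$.

**A spectral gap on five rows.** Let $\Pi_i$ act as $\Pi$ on all rows but the $i$th, and put $K=\sum_{i=1}^5\Pi_i$. Let $x$ be a symmetric tensor orthogonal to the $G_5$-invariants, and set $z=\Pi_1x$.

The group $G_5\cong O(4)$ acts on the unit sphere $S^3$ of $\mathbf 1^\perp$. Let $s_i$ be the normalized projection of the $i$th coordinate vector onto $\mathbf 1^\perp$. The function $U\mapsto\langle z,Uz\rangle$ is continuous, positive definite, bi-invariant under the stabilizer of $s_1$, and has mean zero. Schoenberg's theorem [20] gives
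$$\langle z,Uz\rangle=\sum_{l\ge1}c_l\frac{\sin((l+1)\vartheta)}{(l+1)\sin\vartheta},\qquad c_l\ge0,\quad\sum_lc_l=\|z\|^2,$$
where $\cos\vartheta=\langle s_1,Us_1\rangle$.

For the transposition $U=(1\,2)$ we have $Uz=\Pi_2x$ and $\cos\vartheta=-1/4$. The fractions for $l=1,2,3$ equal $-1/4$, $-1/4$ and $7/32$. For $l\ge4$ they are at most $4/(5\sqrt{15})<7/32$. Therefore
$$\|Kx\|^2\le\left(5+20\cdot\tfrac7{32}\right)\|z\|^2=\tfrac{15}8\langle x,Kx\rangle.$$
So on symmetric tensors, $5I-K$ has spectrum in $\{0\}\cup[25/8,5]$.

**A gradient inequality.** Decompose each tensor factor into $\mathbb R\phi\oplus\phi^\perp$. Let $\mathcal E_s$ be the squared norm of the part of $e$ with exactly $s$ factors in $\phi^\perp$. Then $\sum_s\mathcal E_s=\mathcal E$ and $\mathcal E_0=\mathcal E^2$.

The vector $(5I-K)\phi^{\otimes5}$ is the sum of the five ways to insert $\phi$ into the symmetric tensor $e$. A given set of $s$ positions receives $5-s$ equal contributions. Hence
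$$\|(5I-K)\phi^{\otimes5}\|^2=\sum_{s=0}^4\frac{\binom5s(5-s)^2}{\binom4s}\mathcal E_s=5\sum_{s=0}^4(5-s)\mathcal E_s.$$
Also $\langle\phi^{\otimes5},(5I-K)\phi^{\otimes5}\rangle=5\mathcal E$. The spectral gap now gives $\sum_ss\mathcal E_s\le\frac{15}8\mathcal E$. The left side is at least $2\mathcal E-2\mathcal E^2-\mathcal E_1$. It follows that $\mathcal E_1\ge\mathcal E/16$ whenever $\mathcal E\le1/32$.

Write the component of $e$ in $\phi^\perp\otimes\phi^{\otimes3}$ as $\chi\otimes\phi^{\otimes3}$. Then $\mathcal E_1=4\|\chi\|^2$, and the gradient of $\mathcal E$ on the unit sphere is $8\chi$. Thus
$$\|\nabla\mathcal E\|^2=16\,\mathcal E_1\ge\mathcal E\qquad\text{whenever }\mathcal E\le1/32.$$

**The gradient flow.** Run $\dot\phi=-\nabla\mathcal E$ on the unit sphere, starting from $\sqrt\nu$. The vector field is Lipschitz, so the flow exists for all time. Along it, $\mathcal E$ decays exponentially, and $\frac d{dt}\sqrt{\mathcal E}\le-\|\dot\phi\|/2$ while $\mathcal E>0$. The flow therefore converges to a unit vector $\phi_\infty$ with
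$$\mathcal E(\phi_\infty)=0,\qquad\|\phi_\infty-\sqrt\nu\|^2\le4\,\mathcal E(\sqrt\nu).$$

The density $g=\phi_\infty^2$ satisfies $d_H^2(\nu,g)\le4\,\mathcal E(\sqrt\nu)$, and $g^{\otimes4}$ is rotatable. Apply the matrix $\frac12\mathbf 1\mathbf 1^\top-I\in G_4$ to four independent samples from $g$. Its first two rows give independent linear forms in which every coefficient is non-zero. By the Darmois–Skitovich theorem [10, Chapter 3], independent real variables that admit two such forms are Gaussian. So every one-dimensional projection of $g$ is Gaussian, and hence so is $g$. ∎
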